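# A Short Convergence Proof for Stochastic Approximation Monte Carlo

Claude

*Autonomous unpublished manuscript*

The stochastic approximation Monte Carlo (SAMC) algorithm learns the masses of the subregions of a partition while it samples. Liang, Liu, and Carroll (2007) showed that its log-weights converge almost surely, up to a common additive constant. Their proof rests on a general theory of stochastic approximation with Markov noise. In this article we give a short, self-contained proof that reduces the theorem to the inequality between arithmetic and harmonic means. It needs no solution of a Poisson equation, no mixing rate, and no separate stability argument. We assume a finite or compact sample space, a bounded positive working function, an irreducible Metropolis–Hastings chain whose proposal density is bounded below near the diagonal, and nonincreasing gains that are square-summable but not summable. The original proof relies on all of these conditions. Its further assumption that the log-weights remain in a compact set is not needed.

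KEY WORDS: Adaptive Markov chain Monte Carlo; Almost sure convergence; Harmonic mean; Stability; Stochastic approximation; Wang–Landau algorithm.

## 1. INTRODUCTION

Let $\psi$ be an unnormalized density on a sample space $\mathcal X$ that has been divided into subregions $E_1,\dots,E_m$. Many problems in statistics and physics call for the relative sizes of the integrals

$$g_i=\int_{E_i}\psi(x)\,dx,\qquad i=1,\dots,m. \tag{1}$$

The Wang–Landau (WL) algorithm (Wang and Landau 2001) estimates them by running a Metropolis–Hastings (MH) chain and penalizing each subregion whenever it is visited. In the stochastic approximation Monte Carlo (SAMC) algorithm of Liang, Liu, and Carroll (2007; henceforth LLC), the penalty decreases on a deterministic schedule. A convergence proof faces two difficulties. The chain is never in equilibrium, and its mixing can deteriorate as the weights move apart. The earlier proofs closest to ours fall into two groups, according to how they treat the second difficulty.

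The first group confines the weights to a compact set. LLC did so, and then verified the Lyapunov, drift, and continuity conditions of Andrieu, Moulines, and Priouret (2005, thm. 5.5 and prop. 6.1). Those results carry most of the burden: they solve a Poisson equation for each parameter value, control the dependence of its solution on the parameter, and analyze the resulting perturbed recursion. Hult and Wu (2021) treated a related algorithm by projection and the ordinary differential equation method.

The second group proves that the weights are stable, under conditions that make all of the MH kernels mix at a common geometric rate. Fort, Jourdain, Kuhn, Lelièvre, and Stoltz (2015) studied a linearized WL update with a symmetric proposal density bounded below on all of $\mathcal X\times\mathcal X$. They proved a recurrence theorem for the weights, estimated the noise, and concluded with a theorem of Andrieu et al. (2005). Fort, Jourdain, Lelièvre, and Stoltz (2017) extended this analysis to the multiplicative update. Dai and Liu (2020) interpreted WL as stochastic gradient descent; they assumed a common mixing rate and also concluded through Andrieu et al. (2005). Random gain schedules, which we do not consider, were studied by Atchadé and Liu (2010) and Jacob and Ryder (2014).

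In this article we remove both difficulties with one estimate. We follow a single observable, the gradient of a convex Lyapunov function, and bound its average over $N$ steps of the chain from above. The bound holds for all values of the weights at once, even when the chain mixes arbitrarily slowly. The theorem of LLC then follows directly, without their compactness assumption on the weights. The only limit theorem of probability that the proof uses is the convergence of $L^2$-bounded martingales.

Section 2 presents the algorithm, the result, and the idea of the proof. Section 3 gives two examples, which the proof does not use. Section 4 compares the argument with earlier ones and identifies the borrowed ingredients. The Appendix contains the formal theorem and its complete proof.

## 2. CONVERGENCE OF STOCHASTIC APPROXIMATION MONTE CARLO

Let $\mathcal X$ be a finite metric space with counting measure or a compact subset of Euclidean space with Lebesgue measure. We take $\mathcal X$ to be the support of this measure (see Remark 2). Let $E_1,\dots,E_m$ be a measurable partition, and write $J(x)=i$ when $x\in E_i$. For $\theta\in\mathbb R^m$, define the density

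$$p_\theta(x)\propto\psi(x)\,e^{-\theta_{J(x)}}, \tag{2}$$

and let $K_\theta$ be the MH kernel with target $p_\theta$ and proposal density $q(x,y)$. Fix desired sampling frequencies $\pi_i>0$ with $\sum_i\pi_i=1$, and a deterministic gain sequence $\{\gamma_t\}$. We impose the following conditions:

- **(C1)** The function $\psi$ is measurable, positive, and bounded, and every $g_i$ is positive.
- **(C2)** There are $\epsilon_1,\epsilon_2>0$ such that $q(x,y)\ge\epsilon_2$ whenever $|x-y|\le\epsilon_1$.
- **(C3)** The MH chain is irreducible; that is, from every point it can reach every set of positive measure.
- **(C4)** The gains are positive and nonincreasing, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

Condition (C3) does not depend on $\theta$. It follows from (C2) when $\mathcal X$ is connected, or when $\mathcal X$ is finite and its states can be joined by steps of length at most $\epsilon_1$.

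Starting from any $(x_0,\theta_0)$, the algorithm repeats the following steps.

*The SAMC algorithm.*

1. Draw $x_{t+1}$ from $K_{\theta_t}(x_t,\cdot)$.
2. Set $\theta_{t+1,i}=\theta_{ti}+\gamma_{t+1}\{I(x_{t+1}\in E_i)-\pi_i\}$ for $i=1,\dots,m$. If desired, translate $\theta_{t+1}$ by adding the same number to all coordinates.

A translation does not change $K_\theta$, so $\theta_t$ is meaningful only up to an additive constant. Theorem A.1 states that under (C1)–(C4), and up to such a constant, $\theta_t$ converges almost surely to the vector $\theta^*$ given by

$$\theta_i^*=\log g_i-\log\pi_i. \tag{3}$$

*Remark 1.* This contains theorem A.1 of LLC. They assumed in addition that $\psi$ is bounded away from 0, that $\sum_t\gamma_t^\zeta<\infty$ for some $\zeta\in(1,2)$, and that translations keep $\theta_t$ in a fixed compact set. We have made explicit two points on which their proof relies through Roberts and Tweedie (1996, thm. 2.2): the constants in (C2) do not depend on $x$, and the chain is irreducible. Example 2 shows that the theorem is false if either is omitted.

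*Remark 2.* Taking $\mathcal X$ to be the support costs nothing. The complement of the support is a null set, which the chain almost surely never enters. A chain that starts there leaves almost surely, by (C3) and because its acceptance probabilities cannot decrease while it stands still.

LLC also allowed subregions with $g_i=0$, which are never visited. Suppose that there are $m_0$ of them, and put $d=\sum_{j:g_j=0}\pi_j/(m-m_0)$. Up to translation, the other coordinates follow SAMC with frequencies $\pi_i+d$, so the theorem applies to them. Relative to their mean, a coordinate with $g_j=0$ falls by $\gamma_t(\pi_j+d)$ at step $t$ and so tends to $-\infty$. This gives formula (7) of LLC.

The idea of the proof is as follows. Put $u=\theta-\theta^*$ and

$$V(\theta)=\log\Big(\frac1m\sum_{i=1}^m e^{u_i}\Big),\qquad a_i=\frac{\partial V}{\partial\theta_i}=\frac{e^{u_i}}{\sum_j e^{u_j}}. \tag{4}$$

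Regard the gradient as a function on $\mathcal X$ by writing $a_\theta(x)=a_{J(x)}$. Its arithmetic and harmonic means with weights $\pi$ are

$$A_\theta=\sum_i\pi_ia_i,\qquad H_\theta=\Big(\sum_i\frac{\pi_i}{a_i}\Big)^{-1}. \tag{5}$$

To first order, a visit to $x$ changes $V$ by the gain times $a_\theta(x)-A_\theta$. The mean of $a_\theta$ under $p_\theta$ is exactly $H_\theta$, and $H_\theta<A_\theta$ unless the $u_i$ are all equal. Thus $V$ decreases in equilibrium.

Out of equilibrium, we use the fact that the rate of local moves from $x$ is at least a constant times $a_\theta(x)$. Hence the chain can be slow only where the observable is small. Lemma A.2 turns this into the required bound.

## 3. TWO EXAMPLES

*Example 1.* This example shows that averages of $a_\theta$ can be controlled when mixing cannot. Let $\mathcal X=\{1,2,3\}$, $E_i=\{i\}$, $\psi=1$, and $\pi_i=1/3$. Propose each adjacent state with probability $1/3$ and the current state otherwise. Take $\theta=(0,2s,s)$ and let $s\to\infty$.

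The distribution $p_\theta$ concentrates on state 1, yet a chain started at state 3 stays there for a mean time $3e^s$. Thus (C1)–(C3) give no common mixing rate. However, $a_\theta\to(0,1,0)$ and $H_\theta\to0$. In the limit, the expected average of $a_\theta$ over $N$ steps is 0 from states 1 and 3, and at most $3/(2N)$ from state 2.

The sign in (4) matters. The gradient of $\log\sum_i e^{-u_i}$, the objective function of Dai and Liu (2020), tends to $(-1,0,0)$. Its expected $N$-step average from state 3 tends to 0, whereas its equilibrium mean tends to $-1$.

*Example 2.* This example concerns the two points in Remark 1. If $\mathcal X$ consists of two separated intervals $E_1$ and $E_2$, and the proposal is uniform on the current interval, then the chain never changes subregion. So (C3) cannot be omitted.

For the uniformity in (C2), take $\mathcal X=[0,1]$, $\psi=1$, $\pi=(1/2,1/2)$, and $\gamma_t=t^{-2/3}$. Split $\mathcal X$ into sets $I_n$, $n\ge1$, of measure $1/\{n(n+1)\}$, and let $E_1=I_1$. From $I_n$, propose uniformly on $\mathcal X$ with probability $2^{-n}$ and uniformly on $I_n$ otherwise. The chain is irreducible, and $\inf_y q(x,y)>0$ for every $x$.

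Put $\Delta_t=\theta_{t2}-\theta_{t1}$ and $n_t=\lceil\log_2t^{2/3}\rceil$, and consider the event that $\Delta_t$ converges. On this event, a step from $I_1$ at a large time $t$ enters $I_{n_t}$ with conditional probability at least a positive multiple of $\gamma_t/\log^2t$. These probabilities have an infinite sum over the visits to $I_1$, by Abel's test and the identity

$$2\gamma_tI(x_t\in I_1)=\gamma_t-(\Delta_t-\Delta_{t-1}).$$

After each such entry, the chain remains in $I_{n_t}$ for $2^{n_t}$ further steps with conditional probability at least $1/4$. Two applications of the conditional Borel–Cantelli lemma give infinitely many such stays, and each raises $\Delta_t$ by at least $1-o(1)$. Thus $\Delta_t$ converges with probability 0.

## 4. DISCUSSION

We have proved the convergence of SAMC under (C1)–(C4) without any general theorem on stochastic approximation or on the ergodicity of Markov chains. The saving comes from Lemma A.2. Because its bound is uniform over $\mathbb R^m$, one finite horizon $N$ serves at every distance from the limit. Finite averages of $K_\theta^na_\theta$ are automatically bounded and Lipschitz in $\theta$, so there is no Poisson solution to construct or regularize. The same uniformity lets one descent inequality do the work of both a recurrence theorem and a convergence theorem.

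Several ingredients are borrowed. The function $V$ is an equal-weight version of the relative entropy used by Fort et al. (2015, eq. 3.7), written in logarithmic coordinates. The covering argument in Lemma A.1 follows the idea of Roberts and Tweedie (1996), and its path inequality is of the type used by Diaconis and Stroock (1991). The three-term decomposition in Lemma A.3 is the one usually applied to Poisson solutions (Benveniste, Métivier, and Priouret 1990; Laitinen and Vihola 2024). Atchadé and Fort (2010) had already replaced exact solutions by approximate ones, using resolvents. The final pathwise step is in the tradition of Kushner and Clark (1978).

We have not found Lemma A.2 in earlier work, nor a proof that unconstrained SAMC converges under a proposal condition as weak as (C2)–(C3). Our argument gives no convergence rate. Under their stronger assumptions, Fort et al. (2015) obtained a central limit theorem and Dai and Liu (2020) a mean squared error bound.

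## APPENDIX: THE CONVERGENCE THEOREM AND ITS PROOF

Section A.1 states the theorem, Section A.2 proves three lemmas, and Section A.3 combines them.

### A.1 The Convergence Theorem

**Theorem A.1.** *Assume (C1)–(C4), and put $C_t=m^{-1}\sum_j(\theta_{tj}-\theta_j^*)$. For every starting point and every choice of translations,*

$$P\Big\{\lim_{t\to\infty}(\theta_{ti}-C_t)=\log\int_{E_i}\psi(x)\,dx-\log\pi_i,\quad i=1,\dots,m\Big\}=1.$$

The number $C_t$ changes only when a translation is made. In particular, if there are only finitely many translations, then $\theta_{ti}\to C+\log g_i-\log\pi_i$, where $C$ is the final value of $C_t$.

Translations affect neither $x_t$ nor $\theta_{ti}-C_t$. We therefore assume from now on that none is made and that $C_0=0$. Then $u_t=\theta_t-\theta^*$ satisfies $\sum_iu_{ti}=0$ for all $t$, and we must show that $u_t\to0$.

### A.2 Three Lemmas

Let $\nu=p_{\theta^*}$, so that $\nu(E_i)=\pi_i$. We use the same symbol for a density and its measure, and write $\nu(h)=\int h\,d\nu$. Put

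$$k(x,y)=\min\{1,\,q(x,y),\,q(y,x)\}.$$

The first lemma does not involve $\theta$.

**Lemma A.1.** *There are $\delta>0$ and an integer $r$ such that, for every bounded measurable $h\ge0$ and every $x\in\mathcal X$,*

$$\delta\,\nu(h)\le\int k(x,y)h(y)\,\nu(dy)+r\iint k(y,z)\,|h(y)-h(z)|\,\nu(dy)\nu(dz). \tag{A.1}$$

*Proof.* Let $k_n$ be the $n$-fold iterate of the kernel $k$ with respect to $\nu$, and assume that $\epsilon_2\le1$. Cover $\mathcal X$ by $b$ balls of radius $\epsilon_1/2$. Each ball $B$ has positive measure, and $k\ge\epsilon_2$ on $B\times B$.

Call $B$ and $B'$ linked if $\iint_{B\times B'}k\,d\nu\,d\nu>0$. In that case $k_3\ge\epsilon_2^2\iint_{B\times B'}k\,d\nu\,d\nu>0$ on $B\times B'$. Every ball is linked to itself. The graph of links is connected by (C3), because the MH chain can move from $x$ to $y$ only if $k(x,y)>0$. Thus any two balls are joined by exactly $b$ links, and so $k_r\ge\delta$ on $\mathcal X\times\mathcal X$ for $r=3b$ and some $\delta>0$.

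Now multiply

$$h(y_r)\le h(y_1)+\sum_{j=1}^{r-1}|h(y_j)-h(y_{j+1})|$$

by $k(x,y_1)k(y_1,y_2)\cdots k(y_{r-1},y_r)$ and integrate with respect to $\nu^{\otimes r}$. In each term on the right, bound the unneeded factors $k$ by 1. ∎

For an integer $N\ge1$, define

$$f_\theta=\frac1N\sum_{n=0}^{N-1}K_\theta^n\,a_\theta .$$

**Lemma A.2.** *There is a constant $c_0$ such that $f_\theta(x)\le H_\theta+c_0/\sqrt N$ for all $\theta\in\mathbb R^m$, $x\in\mathcal X$, and $N\ge1$.*

*Proof.* Drop the subscript $\theta$. By (2), (4), and (5), $p=H\nu/a$. Hence $p(f)=p(a)=H$ by invariance. Also $p\le\nu/\pi_{\min}$, because $H\le a_i/\pi_i$ for each $i$. With $h=\sup f-f\ge0$, we get

$$\sup f-H=p(h)\le\nu(h)/\pi_{\min}.$$

It therefore suffices to bound the two terms on the right side of (A.1). We use the inequalities

$$Kh-h=f-Kf=\frac{a-K^Na}{N}\le\frac aN \tag{A.2}$$

and, with $c=1/\sup_x\nu(x)$,

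$$K(x,dy)\ge k(x,y)\min\Big\{1,\frac{\nu(y)a(x)}{\nu(x)a(y)}\Big\}\,dy\ge c\,a(x)\,k(x,y)\,\nu(dy). \tag{A.3}$$

Inequality (A.3) follows from the MH acceptance rule and $a\le1$.

For the first term, choose $x$ with $h(x)\le\min_ia_i/N$, which is possible because $\inf h=0$. Then

$$c\,a(x)\int k(x,y)h(y)\,\nu(dy)\le Kh(x)\le\frac{2a(x)}N .$$

The factor $a(x)$ cancels, so the first term is at most $2/(cN)$.

For the second term, note that the finite measure $\mu=\nu/a$ is invariant for $K$ and that $0\le f\le1$. By (A.3), invariance, and (A.2), in that order,

$$\begin{aligned}
c\iint k(y,z)\{h(y)-h(z)\}^2\,\nu(dy)\nu(dz)&\le\iint\{f(y)-f(z)\}^2\,\mu(dy)K(y,dz)\\
&=2\int f\,(f-Kf)\,d\mu\le\frac2N\int a\,d\mu=\frac2N .
\end{aligned}$$

By the Cauchy–Schwarz inequality, the second term is at most $r\sqrt{2/(cN)}$. None of $\delta$, $r$, and $c$ depends on $\theta$ or $N$. ∎

Henceforth a subscript $t$ on $a$, $f$, $K$, $A$, $H$, or $V$ denotes evaluation at $\theta_t$.

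**Lemma A.3.** *For each fixed $N$, the series $\sum_t\gamma_t\{a_t(x_t)-f_t(x_t)\}$ converges almost surely.*

*Proof.* Call a measurable function $\varphi_\theta(x)$ regular if it is bounded and is Lipschitz in $\theta$ uniformly in $x$. The function $a_\theta$ is regular, because $|\partial a_i/\partial\theta_j|\le1$. If $\varphi_\theta$ is regular, then so is

$$K_\theta\varphi_\theta(x)=\varphi_\theta(x)+\int\min\{1,R(x,y)e^{\theta_{J(x)}-\theta_{J(y)}}\}\,\{\varphi_\theta(y)-\varphi_\theta(x)\}\,q(x,y)\,dy,$$

where $R$ is the MH ratio for $\psi$. Indeed, $z\mapsto\min(1,Re^z)$ is 1-Lipschitz for every $R\ge0$. Thus every $K_\theta^ja_\theta$ is regular.

Because $a-K^na=\sum_{j<n}(K^ja-K^{j+1}a)$, it suffices to prove that $\sum_t\gamma_t(\varphi_t-K_t\varphi_t)(x_t)$ converges for regular $\varphi$, where $\varphi_t=\varphi_{\theta_t}$. Write

$$\begin{aligned}
(\varphi_t-K_t\varphi_t)(x_t)={}&\{\varphi_t(x_{t+1})-K_t\varphi_t(x_t)\}\\
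&+\{\varphi_{t+1}(x_{t+1})-\varphi_t(x_{t+1})\}\\
&+\{\varphi_t(x_t)-\varphi_{t+1}(x_{t+1})\},
\end{aligned}$$

multiply by $\gamma_t$, and sum over $t$. The first terms are bounded martingale differences, so their weighted sum is an $L^2$-bounded martingale and converges almost surely. The second terms are $O(\gamma_{t+1})$, so their weighted sum converges absolutely. The third terms telescope to bounded partial sums, so their weighted sum converges by Dirichlet's test, because $\gamma_t\downarrow0$. ∎

### A.3 Proof of Theorem A.1

When $\sum_iu_i=0$, definition (4) gives

$$e^V-1=\frac1m\sum_i(e^{u_i}-1-u_i)\qquad\text{and}\qquad V=-\frac1m\sum_i\log(ma_i). \tag{A.4}$$

The first identity shows that $V_t\ge0$ and that $V_t\to0$ implies $u_t\to0$. So it is enough to fix $\eta>0$ and prove that $\limsup_tV_t\le\eta$ almost surely.

As a function of the probability vector $(a_1,\dots,a_m)$, the difference $A-H$ is continuous on the closed simplex, with $H=0$ on the boundary. By the arithmetic–harmonic mean inequality, it is positive except at the center. By the second identity in (A.4), the condition $V>\eta$ excludes a neighborhood of the center. Hence there is an $\epsilon>0$ such that $A_t-H_t\ge2\epsilon$ whenever $V_t>\eta$.

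Choose $N$ with $c_0/\sqrt N\le\epsilon$, and put $\xi_t=\gamma_t\{a_t(x_t)-f_t(x_t)\}$. The convexity of $V$ and Lemma A.2 give

$$V_t-V_{t-1}\le\langle\nabla V(\theta_t),\theta_t-\theta_{t-1}\rangle=\gamma_t\{a_t(x_t)-A_t\}\le\gamma_t(H_t+\epsilon-A_t)+\xi_t .$$

Therefore

$$V_t-V_{t-1}\le-\epsilon\gamma_t+\xi_t\qquad\text{whenever }V_t>\eta. \tag{A.5}$$

By Lemma A.3, $\sum_t\xi_t$ converges on almost every path; fix such a path. If $V_t>\eta$ for all large $t$, then (A.5) and $\sum_t\gamma_t=\infty$ force $V_t\to-\infty$, which is impossible. So the last time $s(t)\le t$ at which $V_{s(t)}\le\eta$ exists for large $t$ and tends to infinity. Summing (A.5) from $s(t)+1$ to $t$ gives

$$V_t\le\eta+\sum_{j=s(t)+1}^{t}\xi_j .$$

The last sum tends to 0 by the Cauchy criterion, so $\limsup_tV_t\le\eta$. Taking $\eta=1,1/2,1/3,\dots$ proves the theorem. ∎

## REFERENCES

Andrieu, C., Moulines, É., and Priouret, P. (2005), "Stability of Stochastic Approximation Under Verifiable Conditions," *SIAM Journal on Control and Optimization*, 44, 283–312.

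Atchadé, Y., and Fort, G. (2010), "Limit Theorems for Some Adaptive MCMC Algorithms With Subgeometric Kernels," *Bernoulli*, 16, 116–154.

Atchadé, Y., and Liu, J. S. (2010), "The Wang–Landau Algorithm in General State Spaces: Applications and Convergence Analysis," *Statistica Sinica*, 20, 209–233.

Benveniste, A., Métivier, M., and Priouret, P. (1990), *Adaptive Algorithms and Stochastic Approximations*, Berlin: Springer-Verlag.

Dai, C., and Liu, J. S. (2020), "Wang–Landau Algorithm as Stochastic Optimization and Its Acceleration," *Physical Review E*, 101, 033301.

Diaconis, P., and Stroock, D. (1991), "Geometric Bounds for Eigenvalues of Markov Chains," *The Annals of Applied Probability*, 1, 36–61.

Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T., and Stoltz, G. (2015), "Convergence of the Wang–Landau Algorithm," *Mathematics of Computation*, 84, 2297–2327; arXiv:1207.6880.

Fort, G., Jourdain, B., Lelièvre, T., and Stoltz, G. (2017), "Self-Healing Umbrella Sampling: Convergence and Efficiency," *Statistics and Computing*, 27, 147–168.

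Hult, H., and Wu, G.-J. (2021), "Almost Sure Convergence of the Accelerated Weight Histogram Algorithm," arXiv:2109.04265.

Jacob, P. E., and Ryder, R. J. (2014), "The Wang–Landau Algorithm Reaches the Flat Histogram Criterion in Finite Time," *The Annals of Applied Probability*, 24, 34–53.

Kushner, H. J., and Clark, D. S. (1978), *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, New York: Springer-Verlag.

Laitinen, P., and Vihola, M. (2024), "An Invitation to Adaptive Markov Chain Monte Carlo Convergence Theory," arXiv:2408.14903.

Liang, F., Liu, C., and Carroll, R. J. (2007), "Stochastic Approximation in Monte Carlo Computation," *Journal of the American Statistical Association*, 102, 305–320.

Roberts, G. O., and Tweedie, R. L. (1996), "Geometric Convergence and Central Limit Theorems for Multidimensional Hastings and Metropolis Algorithms," *Biometrika*, 83, 95–110.

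Wang, F., and Landau, D. P. (2001), "Efficient, Multiple-Range Random Walk Algorithm to Calculate the Density of States," *Physical Review Letters*, 86, 2050–2053.
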